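# Exact worst-case stability region of event-triggered anytime control loops sharing a processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several anytime control loops share a processor, the computing time of each loop depends on a scheduler. We determine when some scheduler makes all the loops stochastically stable. For an observed controlled Markov process with a bounded second moment of one-step growth, we show that this is possible if and only if every weighted geometric mean of the loops' Lyapunov functions can be made to contract, each by a scheduler of its own. We apply this to event-triggered loops with several contractive control laws. The processor is an observed finite-state resource, and evaluations finish within a sampling period. The result is a max–min spectral radius condition that is necessary and sufficient in the worst case over plants with given Lyapunov bounds. Finite buffers suffice, also with process noise under Lipschitz assumptions. Necessity holds against every algorithm that reaches the plant models and control laws only through function calls. For linear plants, the same limit on the decay rate holds over horizons proportional to their dimension. With one unit-cost law per loop and an availability process that the scheduler cannot influence, the region has a closed form and a largest-bound-first rule attains it.

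## I. Introduction

An embedded processor usually serves several control tasks, and the time it can give them changes from one sampling period to the next. Anytime control, introduced in [1], adapts the amount of computation to the time available.

In [2], a stochastic scheduler chooses among controllers of increasing complexity. In [3], spare time is used to compute future inputs and keep them in a buffer. This sequence-based method was combined with event-triggering in [4], giving event-triggered sequence-based anytime control (E-SAC). Markovian availability was treated in [5], and lossy links on both sides of the controller in [6].

In [7], Dang, Ling and Quevedo studied E-SAC with a coarse and a fine control law. They modelled the buffer as a Markov chain and proved stability when a *certification matrix* is Schur stable. They noted the absence of necessary conditions, and listed processor scheduling, Markovian availability and process noise as future work. The conditions in [3]–[7] are sufficient ones, for a single loop running a prescribed algorithm.

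For several loops, sufficient conditions for periodic schedules were given in [8], [9]. In [10], a scheduler uses the current channel state to enforce an expected Lyapunov decrease at each step. An exact condition for remote estimation was obtained in [11]. There, one delivered packet resets an estimation error, and only the most unstable plant enters the condition. In anytime control, an evaluation reduces a Lyapunov bound by a finite factor, so the loops keep competing after an outage has ended.

This paper determines when a given collection of loops can share a given processor. There are three main results.

1. Joint stabilizability is equivalent to a family of problems with a single objective, one for each weighted geometric mean of the Lyapunov functions (Theorem 1). This applies to given nonlinear, noisy loops. It needs a growth bound and a scheduler that observes the state, but no common Lyapunov function.
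2. For contractive laws and a finite-state processor model, the worst-case stability region is exactly $\max_\lambda\min_\pi\sigma(\mathcal T(\lambda,\pi))<1$, where $\mathcal T$ generalises the certification matrix (Theorem 2). The converse covers all schedulers and all control algorithms based on function calls.
3. The same limit applies to linear plants with linear laws, over horizons proportional to their dimension (Theorem 3). Reusing and superposing computed inputs therefore cannot enlarge the region in which dimension-independent guarantees exist.

Several of the ideas used have earlier sources. Theorem 1 is a multiplicative counterpart of Blackwell's approachability theorem [12]. Its potential function and the rule in Corollary 2 follow the exponential rule for queues [13]. That rule and related ones optimise queue overflow exponents under an exogenous server process [14], [15], and these are the closest mathematical precedents for Corollaries 2 and 3. Necessary conditions indexed by subsets of modes appear in the data-rate theorem of [16]. Minimising a spectral radius over policies goes back to [17]. Random matrices were used in [18] to prove exponential lower bounds for black-box control when no control law is supplied. Theorem 3 identifies the exact exponent when laws can be evaluated at a limited rate.

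Section II describes the loops and the processor. Section III introduces a Markov jump model with scheduling, and Section IV characterises its stabilizability. Section V gives the stability region of E-SAC loops. Section VI contains an example and Section VII concludes. Proofs are in the Appendix.

*Notation:* $|x|$ is the Euclidean norm. $\|A\|$, $\|A\|_F$ and $\sigma(A)$ are the operator norm, Frobenius norm and spectral radius. The simplex is $\Delta=\{\lambda\in[0,1]^M:\sum_j\lambda_j=1\}$. For $y\in(0,\infty)^M$ and $\lambda\in\Delta$, we write $y^\lambda=\prod_j y_j^{\lambda_j}$. The vector of ones is $\mathbf 1$, and $\mathbb 1$ denotes an indicator. All maps and policies are measurable.

## II. Review: Event-triggered anytime control and processor sharing

Consider $M$ plants

$$x^j_{k+1}=f_j(x^j_k,u^j_k)+w^j_k,\qquad j=1,\dots,M. \tag{1}$$

The disturbances $w^j_k$ are zero unless stated otherwise. Sensor $j$ transmits when $|x^j_k|>d_j$. As in [7], silence can be distinguished from a dropout.

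**Assumption 1 (Control laws).** Loop $j$ has laws $\kappa_{j1},\dots,\kappa_{jm_j}$ and a function $V_j$, bounded above and below by class-$\mathcal K_\infty$ functions of $|x|$, such that for all $x$ and $i$,

$$V_j(f_j(x,0))\le\alpha_jV_j(x),\qquad V_j(f_j(x,\kappa_{ji}(x)))\le\rho_{ji}V_j(x). \tag{2}$$

Here $\alpha_j\ge1>\rho_{j1}>\dots>\rho_{jm_j}>0$.

Put $\bar\rho=\max_j\rho_{j1}$ and $D_j=\sup_{|x|\le d_j}V_j(x)$.

**Assumption 2 (Processor availability).** The processor and the sensor links have a state $\theta_k$ in a finite set $\Theta$. The scheduler observes $\theta_k$ and selects an action $a_k$ from a finite nonempty set $\mathcal A(\theta_k)$. Given the whole past, the pair $(N_k,\theta_{k+1})$ has a known distribution that depends only on $(\theta_k,a_k)$.

The integer $N_k^{ji}\ge0$ is the number of evaluations of $\kappa_{ji}$ granted within period $k$, and $\sum_{j,i}N_k^{ji}\le\bar N$. Evaluations are granted only to loops whose sensor link is up. The scheduler learns $N_k$ by the end of the period, whether or not the grants are used.

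**Example 1.** Let $\theta_k=(\ell_k,J_k)$, where $\ell_k$ is the number of available processing units and $J_k$ is the set of links that are up. Let $\kappa_{ji}$ cost $\eta_{ji}$ units. An action is a vector $N$ supported on $J_k$ with $\sum\eta_{ji}N^{ji}\le\ell_k$. For one loop and i.i.d. $\theta_k$, this is the resource model of [7]. With independent i.i.d. links, the scheduler can simulate the link state of a silent sensor.

Assumption 2 also covers an unknown budget and random execution times. An action is then an ordered list of jobs, and $N_k$ counts those that finish. The state $\theta_k$ may include quantities affected by the actions, such as a battery level.

### A. Admissible algorithms and stability

An *admissible algorithm* consists of a scheduler and a rule for choosing the inputs. It knows the dimensions, the functions $V_j$, the constants in (2) and the model in Assumption 2. It accesses $f_j$ and $\kappa_{ji}$ only through function calls. In period $k$ it may call $\kappa_{ji}$ at most $N_k^{ji}$ times and $f_j$ at most $Q$ times, where $Q\ge\bar N$ is any fixed number.

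There are no other restrictions. The algorithm may choose its arguments adaptively, randomise, use unlimited memory and arithmetic, and apply arbitrary inputs. In the converse results it may also observe every plant state.

Following [7], the loops are *stochastically stable with rate* $\xi\in(0,1)$ if there is a constant $C$ such that

$$\mathbf E\{V_j(x^j_k)\}\le C\xi^kV_j(x^j_0)+CD_j \tag{3}$$

for all $j$, all $k$, all initial plant states and all $\theta_0$.

### B. Algorithm A3: E-SAC with an appended buffer

The schemes A1 and A2 of [7] overwrite the buffer whenever they compute. We use a variant, A3, that keeps earlier work. Time is divided into frames of $H$ periods, and all buffers are emptied at the start of each frame. In period $k$, loop $j$ proceeds as follows.

1. If $|x_k^j|\le d_j$, empty the buffer, apply $u^j_k=0$ and skip the remaining steps.
2. For each granted evaluation of a law $\kappa_{ji}$, set $\chi=x^j_k$ if the buffer is empty. Then append $\kappa_{ji}(\chi)$ and replace the stored prediction $\chi$ by $f_j(\chi,\kappa_{ji}(\chi))$.
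3. Remove and apply the first buffer entry. If there is none, apply zero.

Entries that would be applied after the frame ends can be discarded, so $H$ buffer positions suffice. The evaluations may occur in any order, and their number need not be known in advance.

## III. Markov jump system with scheduling model

### A. Bounding process and certification matrices

Applying $\kappa_{ji}$ in place of the zero input improves the bound (2) by the factor $\rho_{ji}/\alpha_j$. We credit this factor when the evaluation is granted, and define

$$Y^j_{k+1}=\gamma_j(N_k)Y^j_k,\qquad \gamma_j(N)=\alpha_j\prod_i\Big(\frac{\rho_{ji}}{\alpha_j}\Big)^{N^{ji}}. \tag{4}$$

Unless stated otherwise, $Y_0=\mathbf 1$.

Let $\lambda\in\Delta$, and let $\pi$ assign an action $\pi(\theta)\in\mathcal A(\theta)$ to each state. Define the certification matrix

$$\mathcal T(\lambda,\pi)_{\theta\theta'}=\mathbf E\{\gamma(N_0)^\lambda\,\mathbb 1_{\theta_1=\theta'}\mid\theta_0=\theta,\ a_0=\pi(\theta)\}$$

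and the number

$$r_*=\max_{\lambda\in\Delta}\ \min_\pi\ \sigma(\mathcal T(\lambda,\pi)). \tag{5}$$

The maximum exists by continuity. All row sums are bounded away from zero, so $r_*>0$.

### B. General model

Let $X_k$ be a controlled Markov process on a Borel space, with finitely many actions. A *policy* chooses actions from the observed history of $X$ and may randomise. Let $U_1,\dots,U_M$ be positive functions of the state, and write $U=(U_1,\dots,U_M)$.

**Assumption 3 (Growth).** There is $K<\infty$ such that, for every state $x$ and action $a$,

$$\mathbf E\Big\{\max_j\big(U_j(X_1)/U_j(x)\big)^2\ \Big|\ X_0=x,\ a_0=a\Big\}\le K.$$

The model is *jointly stabilizable* if there are a policy, a constant $C$ and $\xi\in(0,1)$ such that

$$\mathbf E_x\{U_j(X_k)\}\le C\xi^kU_j(x)+C\qquad\text{for all }j,k,x. \tag{6}$$

It is *$\lambda$-stabilizable* if there are a policy, a horizon $T\ge1$ and a level $b>0$ such that

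$$\mathbf E_x\{U(X_T)^\lambda\}\le\tfrac12U(x)^\lambda \tag{7}$$

whenever $U_j(x)\ge b$ for every $j$ with $\lambda_j>0$.

**Remark 1.** The state $X_k$ may consist of $\theta_k$ and the actual plant states and buffers of loops running A1 or A2. Let $y^j$ collect the state and buffer of loop $j$, and take $U_j=1+|y^j|^p$. Assumption 3 holds if $f_j$ and $\kappa_{ji}$ grow at most linearly and the disturbances are i.i.d., independent of the resource process, with a finite moment of order $2p$. Assumption 1 is not needed for this.

## IV. Stochastic stability of the scheduled model

**Theorem 1.** Under Assumption 3, the model is jointly stabilizable if and only if it is $\lambda$-stabilizable for every $\lambda\in\Delta$.

*Proof:* See Appendix A.

Necessity is Hölder's inequality, so the theorem says that this inequality is the only obstruction to sharing. The policies in (7) may be unrelated for different $\lambda$, and each may let some loops diverge. The proof combines finitely many of them into one policy that satisfies (6).

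We now apply this to $X_k=(\theta_k,Y_k)$, with $U_j=Y^j$ and arbitrary positive $Y_0$.

**Lemma 1.** There is a state $\theta_*$ such that, for $\theta_0=\theta_*$ and $Y_0=\mathbf 1$, every scheduler satisfies

$$\max_j\mathbf E\{Y^j_k\}\ge r_*^k\qquad\text{for all }k.$$

This includes schedulers that use plant information.

*Proof:* See Appendix B.

**Corollary 1.** The process (4) is jointly stabilizable if and only if $r_*<1$.

*Proof:* Assumption 3 holds because the factors $\gamma_j$ are bounded. If $\sigma(\mathcal T(\lambda,\pi))<1$, then under $\pi$,

$$\mathbf E\{Y_T^\lambda\}/Y_0^\lambda=(\mathcal T(\lambda,\pi)^T\mathbf 1)_{\theta_0}\to0\quad\text{as }T\to\infty.$$

Thus $r_*<1$ gives (7) for every $\lambda$, and Theorem 1 applies. Conversely, (6) with $Y_0=y\mathbf 1$ and Lemma 1 give $r_*^k\le C\xi^k+C/y$. Letting $y\to\infty$ shows that $r_*\le\xi$. ∎

**Remark 2.** These proofs work for any positive factors determined by $(\theta_k,a_k,N_k)$. With one loop, one action and $\theta_k$ the buffer state of A2, $\mathcal T$ is the matrix $\Phi\Pi$ of [7]. With several loops, the order of the maximum and the minimum in (5) matters, as Section VI shows.

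## V. Stochastic stability of E-SAC loops

### A. The stability region

**Theorem 2.** Fix the constants in Assumption 1 and the model in Assumption 2.

**(a)** Let $\max\{r_*,\bar\rho\}<\xi<1$. There are a frame length $H$, a scheduler and a constant $C$ such that A3 satisfies (3) for all plants obeying Assumption 1 and all thresholds $d_j$. They depend only on $\xi$ and the fixed data. The scheduler does not use the plant states.

**(b)** In (a), suppose also that $f_j(\cdot,u)$ is $L$-Lipschitz for every $u$, and that $V_j^{1/p}$ is $L$-Lipschitz for some $p\ge1$. Let the disturbances satisfy $\sup_k\mathbf E\{|w_k^j|^p\}\le\bar w_j$. Then the same algorithm satisfies (3) with $D_j+\bar w_j$ in place of $D_j$, and with $C$ depending also on $L$ and $p$.

**(c)** For every admissible algorithm, there are disturbance-free plants with two states and one input, obeying Assumption 1, for which (3) fails for every $C$ and every $\xi<r_*$.

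Consequently, some admissible algorithm stabilizes all plants obeying Assumption 1 if and only if $r_*<1$.

*Proof:* See Appendix C.

### B. Necessity for linear plants

The plants used in Theorem 2(c) are discontinuous, and a computed input is useful at only one step. Linear plants offer more possibilities. An algorithm can scale old inputs, combine coarse and fine ones, or evaluate a law at a sum of predicted states. The next result shows that these operations do not improve the rate in high dimension.

**Theorem 3.** Fix the data of Theorem 2, the number $Q$ and $\varepsilon>0$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ be a multiple of $2^{\max_jm_j}$, let $1\le T\le cn$, and let $x_0^1,\dots,x_0^M\in\mathbb R^n$ be nonzero.

For every admissible algorithm, there are linear plants with $n$ states and $n$ inputs, and linear laws, such that (2) holds with equality for $V_j(x)=|x|^2$ and, from $\theta_0=\theta_*$,

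$$\mathbf E\{|x^j_T|^2\}\ge\tfrac12\,(e^{-\varepsilon}r_*)^T\,|x_0^j|^2\qquad\text{for some }j. \tag{8}$$

*Proof:* See Appendix D.

**Remark 3.** The constants in Theorem 2(a), like those in [7], do not depend on the dimension. By Theorem 3, no such guarantee exists for linear plants when $r_*\ge1$. When $r_*>1$, the worst-case mean-square overshoot of every admissible algorithm is exponential in $n$. A limit on the horizon is unavoidable, since $O(n)$ calls identify a linear plant.

### C. Explicit schedulers and a closed form

Call the resource *exogenous* if $\theta_k$ is an irreducible Markov chain whose transition matrix $\Pi$ does not depend on the actions, and the action is the grant $N_k$ itself. Define

$$h(\lambda,\theta)=\min_{N\in\mathcal A(\theta)}\sum_j\lambda_j\ln\gamma_j(N),\qquad \Phi(\lambda)=\operatorname{diag}_\theta\{e^{h(\lambda,\theta)}\}.$$

**Corollary 2.** For an exogenous resource, $r_*=\max_{\lambda\in\Delta}\sigma(\Phi(\lambda)\Pi)$. Fix $c_1,\dots,c_M>0$ and $\xi\in(\max\{r_*,\bar\rho\},1)$. For every sufficiently small $\beta>0$, and then every sufficiently large $H$, Theorem 2(a) and (b) hold with the scheduler

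$$N_k\in\arg\max_{N\in\mathcal A(\theta_k)}\ \sum_jc_j(Y_k^j)^\beta\sum_iN^{ji}\ln\frac{\alpha_j}{\rho_{ji}}, \tag{9}$$

where $Y$ is reset to $\mathbf 1$ at the start of each frame.

*Proof:* See Appendix E.

In Example 1, (9) is a knapsack problem that selects the loops and their coarse or fine laws together. The statistics enter only through the choice of $\beta$ and $H$.

Now suppose each loop has one law. For nonempty $S\subseteq\{1,\dots,M\}$, put

$$g_j=\ln\frac{\alpha_j}{\rho_{j1}},\qquad \frac1{g_S}=\sum_{j\in S}\frac1{g_j},\qquad \alpha_S=\prod_{j\in S}\alpha_j^{g_S/g_j}.$$

**Corollary 3.** Consider Example 1 with an exogenous resource and one law of unit cost per loop. Then

$$r_*=\max_{S\ne\emptyset}\ \alpha_S\,\sigma\Big(\operatorname{diag}_{(\ell,J)}\big\{e^{-g_S\ell\,\mathbb 1_{J\cap S\ne\emptyset}}\big\}\,\Pi\Big). \tag{10}$$

Moreover:

1. The whole region $r_*<1$ is attained by giving all units to the loop in $J_k$ with the largest $Y_k^j$.
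2. Suppose $\ell_k$ and the links are i.i.d. and mutually independent, with link $j$ up with probability $q_j$. Let $q_S=1-\prod_{j\in S}(1-q_j)$. Then $r_*<1$ is equivalent to
$$\alpha_S\big(1-q_S+q_S\,\mathbf E\{e^{-g_S\ell}\}\big)<1\qquad\text{for all }S\ne\emptyset. \tag{11}$$
3. If there are no dropouts and $\alpha_1\ge\dots\ge\alpha_M$, it suffices to check the $M$ sets $\{1,\dots,s\}$ to decide whether $r_*<1$.

*Proof:* See Appendix F.

The rule in item 1 is maximum-error-first scheduling [19], applied to the bounds (4). On a logarithmic scale it is analogous to serving the longest connected queue [20].

## VI. Numerical example

We take numbers from the example of [7]. Each loop has $\alpha_j=1.35$, one law with $\rho_{j1}=0.45$, and an independent link with $q_j=0.5$. The budget is i.i.d. and uniform on $\{0,\dots,4\}$. We charge one unit per evaluation. Then $g_j=\ln3$, and the left side of (11) depends only on the size $s$ of $S$.

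| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Left side of (11) | 0.877 | 0.786 | 0.816 | 0.871 | 0.926 | 0.974 | 1.013 |

Six loops can share the processor, and no admissible algorithm guarantees stability for seven. A comparison of averages would accept seven, because their demand is $7\ln1.35/\ln3\approx1.91$ units per period and the usable supply is $2(1-2^{-7})\approx1.98$.

Simpler schedulers support fewer loops. By (15) in Appendix C, a scheduler that ignores the plants guarantees stability only if every $\mathbf E\{Y^j_k\}$ decays.

- If whole periods are assigned to the loops in a fixed cyclic order, this requires $1.35^{M-1}\cdot0.877<1$. Only one loop is possible.
- If the allocation depends only on $\theta_k$, possibly at random, each loop needs $\mathbf E\{1-3^{-N^j}\}>7/27$. Since $1-3^{-N}\le2N/3$ for integers $N\ge0$, summing gives $7M/27<\frac43(1-2^{-M})$. Hence $M\le4$.

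## VII. Conclusion

Joint stabilization over a shared processor reduces to the stabilization of weighted geometric means. For E-SAC loops with contractive laws, this gives the exact worst-case region $r_*<1$, a finite-buffer algorithm that attains it, and a matching limit for high-dimensional linear plants.

We have not optimised the frame length or the constant in (3), and both may be large near the boundary. Theorem 2 does not cover laws with $\rho_{ji}\ge1$, evaluations that span several periods, or losses between controller and actuator.

## Appendix

### A. Proof of Theorem 1

If (6) holds and $U_j(x)\ge b$ whenever $\lambda_j>0$, Hölder's inequality gives

$$\mathbf E_x\{U(X_T)^\lambda\}\le\prod_j\big(\mathbf E_x\{U_j(X_T)\}\big)^{\lambda_j}\le(C\xi^T+C/b)\,U(x)^\lambda.$$

This is (7) for large $T$ and $b$. We prove the converse in three steps.

*Step 1: From geometric means to power means.* For $\mu\in\Delta$ and $R\in(0,\infty)^M$, define

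$$m_\beta(\mu,R)=\Big(\sum_j\mu_jR_j^\beta\Big)^{1/\beta}\quad(0<\beta\le1),\qquad m_0(\mu,R)=R^\mu.$$

This function is jointly continuous in $(\beta,\mu,R)$, nondecreasing in $R$, and at most $\max_jR_j$.

Fix $\lambda$, with its policy, horizon $T$ and level $b$. Let $\lambda_-$ be its smallest positive entry. Start from any $x$ to which (7) applies, and set

$$R_j=U_j(X_T)/U_j(x),\qquad G=\max\{1,R_1,\dots,R_M\}.$$

Assumption 3 gives $\mathbf E\{G\}\le\mathbf E\{G^2\}\le(1+K)^T$.

For $\tau\in(0,1)$, let $\tilde R_j=\max\{R_j,\tau\}$. Then

$$\tilde R^\lambda\le R^\lambda+\tau^{\lambda_-}G.$$

Indeed, either no coordinate with $\lambda_j>0$ has been changed, or one of them equals $\tau$ and the others are at most $G$.

On $\{G\le1/\tau\}$, the vector $\tilde R$ lies in $[\tau,1/\tau]^M$. By uniform continuity, there is $\epsilon_\lambda\in(0,\lambda_-/2)$, depending on $\tau$, such that

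$$m_\beta(\mu,R)\le m_\beta(\mu,\tilde R)\le\tilde R^\lambda+\tfrac18$$

on this event whenever $\beta\le\epsilon_\lambda$ and $|\mu-\lambda|<\epsilon_\lambda$. On the complement, $m_\beta(\mu,R)\le G\le\tau G^2$.

Choose $\tau$ with $(\tau^{\lambda_-}+\tau)(1+K)^T\le1/8$. For all such $\beta$, $\mu$ and $x$, we obtain

$$\mathbf E_x\{m_\beta(\mu,R)\}\le\tfrac34. \tag{12}$$

Finitely many of the balls $\{|\mu-\lambda|<\epsilon_\lambda\}$ cover $\Delta$. Over their centres, let $\beta$ be the least $\epsilon_\lambda$ and $c$ the least $\lambda_-/2$. Let $\bar T$ and $\bar b$ be the largest horizon and level, and put $\bar K=(1+K)^{\bar T}$.

*Step 2: A common drift.* Let $\delta>0$, to be chosen below, and put $b'=\bar b/(\delta c^{1/\beta})$. For an arbitrary initial state $x$, define

$$B_j=U_j(x)+b',\qquad W=\Big(\sum_j(U_j/B_j)^\beta\Big)^{1/\beta},\qquad \mu_j=\Big(\frac{U_j}{B_jW}\Big)^\beta.$$

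The numbers $B_j$ stay fixed, while $W$ and $\mu\in\Delta$ are functions of the current state. Note that $W(x)\le M^{1/\beta}$.

At time $t_0=0$, select the first ball that contains $\mu$, and run the policy of its centre $\lambda$ for its horizon. Call the resulting time $t_1$, and repeat. Write $W_s=W(X_{t_s})$. Then $W_{s+1}/W_s=m_\beta(\mu,R)$, where $\mu$ is evaluated at $t_s$ and $R$ is the vector of ratios over the run.

If $W_s\ge\delta$, every $j$ with $\lambda_j>0$ has $\mu_j\ge c$, so $U_j=B_j\mu_j^{1/\beta}W_s\ge\bar b$. Thus (12) applies. If $W_s<\delta$, the growth bound applies. In both cases,

$$\mathbf E\{W_{s+1}\mid\text{history up to }t_s\}\le\tfrac34W_s+\bar K\delta.$$

*Step 3: Return to deterministic times.* This is a random-time drift argument in the spirit of [21]. Let $\zeta=(4/3)^{1/\bar T}$. The time $t_{s+1}$ is known at $t_s$ and is at most $t_s+\bar T$. Hence

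$$\zeta^{t_s}W_s-\bar K\delta\sum_{i=1}^s\zeta^{t_i}$$

is a supermartingale. Stop it at the first $s$ with $t_{s+1}>H$, at which point $H-\bar T<t_s\le H$. Using the growth bound for the remaining periods gives

$$\mathbf E_x\{W(X_H)\}\le\bar K\zeta^{\bar T}\Big(\zeta^{-H}M^{1/\beta}+\frac{\bar K\delta\zeta}{\zeta-1}\Big).$$

Choose $\delta$ small and $H$ large, independently of $x$, so that this is at most $1/2$. Since $U_j\le B_jW$,

$$\mathbf E_x\{U_j(X_H)\}\le\tfrac12U_j(x)+\tfrac12b'\qquad\text{for every }j.$$

Restart the construction every $H$ periods. Iterating this inequality, and using the growth bound between restarts, proves (6). ∎

### B. Proof of Lemma 1

Let $\lambda$ attain (5). For nonnegative $v\in\mathbb R^\Theta$, define

$$(Fv)(\theta)=\min_{a\in\mathcal A(\theta)}\mathbf E\{\gamma(N_0)^\lambda v(\theta_1)\mid\theta_0=\theta,\ a_0=a\}.$$

For $\epsilon>0$, apply Brouwer's theorem to $v\mapsto Fv+\epsilon\mathbf 1$, normalised to have sum one. This gives a strictly positive probability vector $v_\epsilon$ with $Fv_\epsilon+\epsilon\mathbf 1=r_\epsilon v_\epsilon$.

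If $\pi$ attains the minima in $Fv_\epsilon$, then $\mathcal T(\lambda,\pi)v_\epsilon\le r_\epsilon v_\epsilon$. Therefore $r_\epsilon\ge\sigma(\mathcal T(\lambda,\pi))\ge r_*$. A limit point as $\epsilon\to0$ is a nonzero $v\ge0$ with $Fv\ge r_*v$.

Rescale $v$ so that its largest entry is $v(\theta_*)=1$. By Assumption 2, $r_*^{-k}Y_k^\lambda v(\theta_k)$ is a submartingale under every scheduler. Hölder's inequality then gives

$$r_*^k\le\mathbf E\{Y_k^\lambda\}\le\max_j\mathbf E\{Y_k^j\}.\qquad∎$$

### C. Proof of Theorem 2

*The scheduler.* Replacing each $\gamma_j$ by $\gamma_j/\xi$ replaces $r_*$ by $r_*/\xi<1$. Apply Corollary 1 to these factors, with initial value $y\mathbf 1$, and divide by $y$. This gives a scheduler under which the process (4), started at $\mathbf 1$, satisfies

$$\mathbf E\{Y_t^j\}\le\xi^t(C_0\xi_0^t+C_0/y).$$

The constants $C_0$ and $\xi_0<1$ do not depend on $y$ or $\theta_0$. Since $\bar\rho<\xi$, we can choose $y$ and $H$ so large that

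$$Z_j:=\sum_{t=0}^H\bar\rho^{\,H-t}Y_t^j\quad\text{satisfies}\quad\mathbf E\{Z_j\}\le\xi^H \tag{13}$$

for all $j$ and $\theta_0$. Restart this scheduler in every frame. By Assumption 2, (13) holds in each frame conditionally on everything before it.

*Parts (a) and (b).* Consider one loop and one frame, and drop the index $j$. Let $c_s$ equal $\rho_i$ if the input in period $s$ came from law $i$, and $\alpha$ otherwise.

Suppose first that the sensor is never silent in the frame. Imagine that no entries are discarded, which does not change the applied inputs. Let $t\le H$ be the last time at which the buffer is empty at the start of a period, before the next reset.

Every evaluation granted before $t$ has been applied by then, so $c_0\cdots c_{t-1}=Y_t$. Every period from $t$ to $H-1$ applies a buffer entry. Hence

$$c_0\cdots c_{H-1}\le Y_t\,\bar\rho^{\,H-t}\le Z.$$

Put $v=V^{1/p}$, with $p=1$ in part (a). We claim that, whether or not the sensor is silent,

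$$v(x_{s+1})\le c_s^{1/p}v(x_s)+e. \tag{14}$$

In part (a), predictions are exact and $e=0$.

In part (b), take $L\ge1$ and $\Omega=\sum_{s<H}|w_s|$. A buffer entry applied at time $s$ was computed at a prediction $\chi_s$. That prediction was propagated from a measurement in the same frame, using the inputs actually applied. Thus $|x_s-\chi_s|\le L^H\Omega$. Moreover,

$$v(x_{s+1})\le c_s^{1/p}v(\chi_s)+L^2|x_s-\chi_s|+L|w_s|,\qquad v(\chi_s)\le v(x_s)+L|x_s-\chi_s|.$$

So (14) holds with $e=3L^{H+2}\Omega$. For a zero input it follows directly from (2).

If the sensor is never silent, iterate (14) from the start of the frame. Otherwise iterate it from a silent period, where $V\le D$. Both cases give

$$v(x_H)\le Z^{1/p}v(x_0)+\alpha^{H/p}(D^{1/p}+He).$$

By (13) and Minkowski's inequality,

$$\|v(x_{(l+1)H})\|_{L^p}\le\xi^{H/p}\|v(x_{lH})\|_{L^p}+C_1(D+\bar w)^{1/p},$$

where $\bar w=0$ in part (a). Iterating over $l$, and using (14) within the last frame, proves (a) and (b).

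*Part (c).* For each loop, draw independent numbers $z_{t,i}$, uniform on $(0,1)$, for all $t\ge0$ and all laws $i$. Let $V(x)=|x|$ on $\mathbb R^2$.

For $x\ne0$ with polar angle $1/(t+1)$, set $\kappa_i(x)=z_{t,i}$. Let $f(x,u)$ have angle $1/(t+2)$. Its length is $\rho_i|x|$ if $u=z_{t,i}$, and $\alpha|x|$ if $u$ is none of these numbers. At all other $x$, set $f=0$ and $\kappa_i=0$. The numbers are distinct almost surely, and then Assumption 1 holds. Start every loop at angle $1$ and integer length $y$.

Compare the true run with one in which $f$ recognises $z_{t,i}$ only after a call to $\kappa_i$ has returned it. In the modified run, numbers not yet returned remain independent and uniform given the past. Almost surely, none of them equals an input supplied to the plant or its model, because only countably many inputs are supplied. The two runs therefore agree almost surely.

The state visits each ray once. Each step with factor $\rho_i$ thus requires its own evaluation of $\kappa_i$, and

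$$V_j(x_k^j)\ge yY_k^j\qquad\text{for all }j,k,\text{ almost surely}. \tag{15}$$

By Fubini's theorem, we can fix the numbers $z_{t,i}$ so that (15) holds for every integer $y\ge1$ and every $\theta_0$. If (3) held for these plants, Lemma 1 would give $r_*^k\le C\xi^k+C\max_jD_j/y$. Letting $y\to\infty$ and then $k\to\infty$ gives $r_*\le\xi$. ∎

### D. Proof of Theorem 3

We first treat one loop and drop its index. Put $\rho_0=\alpha$, and normalise $|x_0|=1$.

*Step 1: A random plant.* Write $\mathbb R^n=(\mathbb R^2)^{\otimes m}\otimes\mathbb R^{n/2^m}$. Let $R_l$ rotate the $l$th factor through an angle with cosine $\sqrt{\rho_l/\rho_{l-1}}$. Put $E_i=\sqrt{\rho_i}\,R_1\cdots R_i$ for $0\le i\le m$. Then

$$E_i^\top E_i=\rho_iI,\qquad \operatorname{tr}(E_i^\top E_l)=n\min\{\rho_i,\rho_l\}.$$

Let $O_1,O_2,B$ be independent, uniformly distributed orthogonal matrices. Define

$$A_i=O_2E_iO_1,\qquad f(x,u)=A_0x+Bu,\qquad \kappa_i(x)=B^\top(A_i-A_0)x.$$

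Then (2) holds with equality. We will find $c_0,c_1>0$ such that, for large $n$ and $T\le c_1n$,

$$\mathbf{Pr}\{|x_T|^2\ge e^{-\varepsilon T}Y_T\}\ge1-e^{-c_0n}. \tag{16}$$

*Step 2: Revealing the plant gradually.* Suppose adaptive multiplications by a uniform orthogonal matrix, or by its transpose, have revealed it on a subspace $\mathcal E$ with image $\mathcal E'$. By invariance, its restriction to $\mathcal E^\perp$ is conditionally a uniform isometry onto $\mathcal E'^\perp$. The image of a new unit vector in $\mathcal E^\perp$ can therefore be generated by projecting a fresh Gaussian vector onto $\mathcal E'^\perp$ and normalising. The same holds for the transpose.

Generate the run in this way, which does not change its distribution. For multiplications by $O_1$, $O_2$ and $B$, use successive columns of independent standard Gaussian matrices $G_1,G_2,G_3\in\mathbb R^{n\times d}$. For $B^\top$, use separate Gaussian vectors.

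Whenever $y$ occurs before time $T$ as a plant state or as the state argument of a call, generate all of $A_0y,\dots,A_my$. It suffices to take $d=(m+1)(1+Q+\bar N)T$.

Let $\mathcal X$ be the span of these vectors $y$. List the calls to the laws as $\kappa_{i_t}(y_t)$, for $t=1,\dots,\nu$, where $\nu\le\bar NT$. Induction on the multiplications gives

$$O_1\mathcal X\subseteq\operatorname{ran}G_1,\qquad A_i\mathcal X\subseteq\operatorname{ran}G_2,$$

$$Bu_k\in\operatorname{ran}G_3+\operatorname{span}_t\{(A_0-A_{i_t})y_t\}\qquad(k<T). \tag{17}$$

For (17), note that a call to $\kappa_i$ adds $(A_0-A_i)y$ to the revealed image of $B$. A multiplication by $B$ adds at most one column of $G_3$ to its spanning set.

*Step 3: An approximate isometry.* The Hanson–Wright inequality [22] states that, for a standard Gaussian vector $g$, a fixed matrix $\Xi$ and a universal $c'>0$,

$$\mathbf{Pr}\{|g^\top\Xi g-\operatorname{tr}\Xi|>t\}\le2\exp\big(-c'\min\{t^2/\|\Xi\|_F^2,\ t/\|\Xi\|\}\big).$$

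Let $G$ be an $n\times d'$ standard Gaussian matrix, and let $\|\Xi\|\le\alpha$. Apply the inequality to $(Ga)^\top\Xi\,(Ga')$, with $a,a'$ in a $1/4$-net of the unit sphere of size at most $9^{d'}$. For $0<\delta'<1$, this gives

$$\mathbf{Pr}\{\|G^\top\Xi G-(\operatorname{tr}\Xi)I\|>\delta'n\}\le2\cdot81^{d'}e^{-c''\delta'^2n},$$

where $c''>0$ depends only on $\alpha$.

Use this for $G_1$ with $\Xi=I$ and $\Xi=E_i^\top E_l$, and for $[G_2\ G_3]$ with $\Xi=I$. Require also that $|[G_2\ G_3]^\top x_0|^2\le\delta'^2n$, where the left side is chi-squared with $2d$ degrees of freedom. For fixed $\delta'$, sufficiently small $c_1$ and large $n$, all these bounds hold with probability at least $1-e^{-c_0n}$.

On this event, for $z_0,\dots,z_m\in\mathcal X$,

$$\Big|\sum_iA_iz_i\Big|^2=(1+O(\delta'))\sum_{i,l}\min\{\rho_i,\rho_l\}\langle z_i,z_l\rangle.$$

Here we used that the matrix $[\min\{\rho_i,\rho_l\}]$ is positive definite. Also, unit vectors from any two of $\mathbb Rx_0$, $\operatorname{ran}G_2$ and $\operatorname{ran}G_3$ have inner product $O(\delta')$. The implied constants depend only on the $\rho_i$.

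Let $\mathcal H$ be the subspace of $\mathbb R\oplus L^2([0,\alpha];\mathbb R^n)$ consisting of the elements $h=(\tau,\sum_i\mathbb 1_{[0,\rho_i]}z_i)$ with $z_i\in\mathcal X$. Let $P$ be the orthogonal projection onto $(\operatorname{ran}G_3)^\perp$, and define

$$\mathcal Jh=P\Big(\tau x_0+\sum_iA_iz_i\Big).$$

This is well defined because the indicators are linearly independent. Their inner products are $\min\{\rho_i,\rho_l\}$. Hence, for any prescribed $\delta\in(0,1)$, a sufficiently small $\delta'$ gives

$$(1-\delta)\|h\|^2\le|\mathcal Jh|^2\le(1+\delta)\|h\|^2\qquad(h\in\mathcal H). \tag{18}$$

*Step 4: The effect of one evaluation on a determinant.* Write $\operatorname{gr}$ for a Gram determinant. In $\mathcal H$, put

$$e=(1,0),\qquad a_k=(0,\mathbb 1_{[0,\alpha]}x_k),\qquad b_t=(0,\mathbb 1_{(\rho_{i_t},\alpha]}y_t).$$

Keep a maximal linearly independent subfamily $b=(b_1,\dots,b_{\nu'})$, numbered so that $\rho_{i_t}$ is nonincreasing.

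Let $1\le s\le T$, and suppose $x_0,\dots,x_{s-1}$ are linearly independent. Let $\Sigma_t$ be the Gram matrix of the components of $a_0,\dots,a_{s-1}$ orthogonal to $b_1,\dots,b_t$. These $b$'s vanish on $[0,\rho_{i_t}]$, so

$$\Sigma_t\succeq\frac{\rho_{i_t}}\alpha\Sigma_0\succeq\frac{\rho_{i_t}}\alpha\Sigma_{t-1}.$$

The difference $\Sigma_{t-1}-\Sigma_t$ has rank at most one. Thus $\Sigma_{t-1}^{-1/2}\Sigma_t\Sigma_{t-1}^{-1/2}$ has at most one eigenvalue different from one, and that eigenvalue is at least $\rho_{i_t}/\alpha$. Multiplying over $t$ gives

$$\operatorname{gr}(e,a_0,\dots,a_{s-1},b)=\operatorname{gr}(b)\det\Sigma_{\nu'}\ge\operatorname{gr}(b)\operatorname{gr}(x_0,\dots,x_{s-1})\,\alpha^s\prod_{t\le\nu'}\frac{\rho_{i_t}}\alpha. \tag{19}$$

*Step 5: The trajectory.* We have $\mathcal Je=Px_0$. By (17), $Px_{k+1}-\mathcal Ja_k$ lies in the span of $\mathcal Jb$. Column operations therefore give

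$$\operatorname{gr}(\mathcal Je,\mathcal Ja_0,\dots,\mathcal Ja_{s-1},\mathcal Jb)=\operatorname{gr}(Px_0,\dots,Px_s,\mathcal Jb)\le\operatorname{gr}(x_0,\dots,x_s)\operatorname{gr}(\mathcal Jb).$$

The inequality holds because orthogonal projections do not increase Gram determinants. Combining this with (18) and (19),

$$\frac{\operatorname{gr}(x_0,\dots,x_s)}{\operatorname{gr}(x_0,\dots,x_{s-1})}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^{1+s+\nu'}\alpha^s\prod_{t\le\nu'}\frac{\rho_{i_t}}\alpha.$$

The right side is positive, so linear independence propagates by induction up to $s=T$.

At $s=T$, the left side is at most $|x_T|^2$. Also $\alpha^T\prod_{t\le\nu'}(\rho_{i_t}/\alpha)\ge Y_T$, since $Y_T$ counts every granted evaluation. Finally, $1+T+\nu'\le(2+\bar N)T$. Choosing $\delta$ small proves (16).

*Step 6: All loops.* Draw the plants independently. For each loop, the other plants act as independent randomness, so (16) applies. With expectations also taken over the plants, Lemma 1 gives a loop $j$ with $\mathbf E\{Y_T^j\}\ge r_*^T$. Since $Y_T^j\le\alpha_j^T$,

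$$\mathbf E\{|x_T^j|^2\}\ge e^{-\varepsilon T}\big(r_*^T-\alpha_j^Te^{-c_0n}\big)|x_0^j|^2.$$

For sufficiently small $c$, large $n$ and $T\le cn$, the bracket is at least $r_*^T/2$. Some realisation of the plants attains at least this average, which proves (8). ∎

### E. Proof of Corollary 2

The matrix $\Phi(\lambda)\Pi$ is the entrywise smallest of the nonnegative matrices $\mathcal T(\lambda,\pi)$. This gives the formula for $r_*$.

Let $y_k=(\ln Y_k^j)_j$, and define

$$\Psi(y)=\beta^{-1}\ln\sum_jc_je^{\beta y_j},\qquad \lambda_k=\nabla\Psi(y_k)\in\Delta.$$

The rule (9) minimises $\lambda_k^\top(y_{k+1}-y_k)$, so this quantity equals $h(\lambda_k,\theta_k)$. The increments of $y_k$ are bounded, and the Hessian of $\Psi$ has norm at most $\beta$. Hence

$$\Psi(y_{k+1})\le\Psi(y_k)+h(\lambda_k,\theta_k)+K_1\beta,\qquad|\lambda_{k+1}-\lambda_k|\le K_1\beta,$$

with $K_1$ independent of $\beta$.

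Let $v_\lambda$ be the right Perron vector of $\Phi(\lambda)\Pi$, normalised to have sum one. By irreducibility it is positive and depends smoothly on the vector $h(\lambda,\cdot)$. That vector is Lipschitz in $\lambda$, so $\ln v_\lambda$ is bounded and Lipschitz on $\Delta$.

For $\mathcal L_k=e^{\Psi(y_k)}v_{\lambda_k}(\theta_k)$, it follows that

$$\mathbf E\{\mathcal L_{k+1}\mid\text{past}\}\le e^{K_2\beta}e^{\Psi(y_k)}\big(\Phi(\lambda_k)\Pi v_{\lambda_k}\big)(\theta_k)\le r_*e^{K_2\beta}\mathcal L_k,$$

with $K_2$ independent of $\beta$. Since $e^{\Psi(y_k)}\ge c_j^{1/\beta}Y_k^j$, we get $\mathbf E\{Y_k^j\}\le C_\beta(r_*e^{K_2\beta})^k$.

If $r_*e^{K_2\beta}<\xi$, then (13) holds for all large $H$. The rest of the proof of Theorem 2(a) and (b) is unchanged. ∎

### F. Proof of Corollary 3

Here

$$h(\lambda,(\ell,J))=\sum_j\lambda_j\ln\alpha_j-\ell\max_{j\in J}\lambda_jg_j,$$

where an empty maximum is zero. Divide $\Delta$ into simplices according to the order of the numbers $\lambda_jg_j$. On each simplex, every $h(\cdot,\theta)$ is linear.

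Kingman's theorem [23] states that the spectral radius is log-convex when each matrix entry is log-convex or identically zero. So $\sigma(\Phi(\lambda)\Pi)$ attains its maximum at a vertex of one of these simplices. The vertices are $\lambda_j=(g_S/g_j)\mathbb 1_{j\in S}$, and substituting them gives (10).

For item 1, take $c_j=1/g_j$ in (9). The objective becomes $\sum_j(Y_k^j)^\beta N^j$, and the stated rule maximises it for every $\beta$.

For item 2, all rows of $\Pi$ are equal. The spectral radius in (10) is then the expectation of the diagonal entry, which gives (11).

For item 3, let $\Lambda(t)=\ln\sigma(\operatorname{diag}\{e^{-t\ell}\}\Pi)$. This function is convex, and it is nonpositive for $t\ge0$. Thus $\psi(y)=y\Lambda(1/y)$ is convex and nonpositive for $y>0$. It extends continuously to $y=0$, because $\ell$ is bounded. Put

$$y_S=\sum_{j\in S}\frac1{g_j},\qquad C_S=\sum_{j\in S}\frac{\ln\alpha_j}{g_j}.$$

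The condition for $S$ is $C_S+\psi(y_S)<0$.

Let $\hat C$ interpolate linearly between the points $(y_S,C_S)$ for $S=\emptyset,\{1\},\{1,2\},\dots$. Its successive slopes are $\ln\alpha_1\ge\dots\ge\ln\alpha_M$, so $C_S\le\hat C(y_S)$ for every $S$.

The function $\hat C+\psi$ is convex between consecutive interpolation points and nonpositive at zero. If it is negative at the other $M$ points, it is negative on all of $(0,y_{\{1,\dots,M\}}]$. The condition then holds for every nonempty $S$. ∎
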